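# An approximate Helly theorem linear in the rank and the reduction of criteria on symmetric Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, an approximate Helly theorem is proved on a symmetric Hadamard manifold of rank $r$, scaled so that each nonflat irreducible factor has a tangent plane of curvature at most $-1$. If $k>62r$ and any $k$ or fewer members of a finite family of closed convex sets meet, then some point lies within $223\sqrt{r/k}$ of all members. The bound involves neither the dimension nor the size of the sets, and its order is optimal for this class of manifolds. For positive definite $n\times n$ matrices and an error $\varepsilon\le 1$, it suffices to test $O(n/\varepsilon^2)$ sets at a time, whereas Helly's theorem requires about $n^2/2$. As a consequence, every solution of a generalized vector quasi-equilibrium problem on such a manifold, with 1-Lipschitz quasi-convex criteria and closed convex constraint sets, is an $\varepsilon$-solution of a subproblem with $O(r/\varepsilon^2)$ criteria. Applications to vector optimization, enclosing balls and central points are also given.

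**Keywords** Hadamard manifold · Symmetric space · Helly's theorem · Generalized vector quasi-equilibrium problem · Vector optimization problem · Sparsification

## 1 Introduction

The equilibrium problem of Blum and Oettli [1] and its vector versions give a common language for optimization, variational inequalities and games with several criteria. A basic question about a vector problem is how many of its criteria are needed to explain a given solution. A point is a weak solution when the sets on which the individual criteria improve have no common element. For convex problems in $\mathbb R^m$, Helly's theorem therefore shows that $m+1$ criteria suffice (see [2,3]). A fixed additive error does not lower this number, since every example can be dilated. Adiprasito et al. [4] obtained the dimension-free error $R/\sqrt k$ with $k$ sets, but they need all $k$-fold intersections to meet one ball of radius $R$.

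Variational inequalities, equilibrium problems and vector optimization problems have also been studied on Hadamard manifolds [5–7]. Li and Huang [8] formulated the generalized vector quasi-equilibrium problem (GVQEP) there, with the aim of reaching problems outside the Euclidean theory. However, the manifold in their examples is isometric to a line, and the affinity property in [8, Lemma 4.2] holds only on flat manifolds [9]. This leaves the question of what curvature itself does for a vector problem.

The exact Helly theorem shows no gain, since it again uses $\dim M+1$ sets [10,11]. Gains are known at large scales. In a $\delta$-hyperbolic space, pairwise intersecting convex sets pass within $28\delta$ of one point [12]. In higher rank, the rank replaces the dimension in an asymptotic Jung inequality [13], and certain simplices of dimension above the rank are slim [14,15]. We know of no earlier result in higher rank that gives a small additive error for arbitrary convex sets, with a number of sets independent of the dimension.

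In this paper we prove such a result and find its optimal order. Let $\delta_k(M)$ be the worst-case error in Helly's theorem when only $k$ sets are tested at a time. Let $M$ be a symmetric Hadamard manifold of rank $r$, each nonflat irreducible factor of which has a tangent plane of curvature at most $-\kappa$. We show that
$$\delta_k(M)\le 223\sqrt{\frac{r}{\kappa k}}\qquad(k>62r).$$
Products of hyperbolic spaces attain this bound up to an absolute constant, and $\delta_k(M)=\infty$ for $k\le r$. The same method covers products of manifolds of curvature at most $-\kappa$.

For the manifold $\mathcal P_n$ of real positive definite $n\times n$ matrices, we obtain $\delta_k(\mathcal P_n)\le29\sqrt{n/k}$ for $k>2n$. For this particular manifold our lower bound is only $n/(128k)$, valid for $n\le k\le n^2/16$, and the exact order remains open. We apply the results to (GVQEP), vector optimization, enclosing balls and central points.

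The proof has three ingredients. First, curvature forces a lower bound on the Hessian of a Moreau envelope in terms of its gradient. Second, a commutator inequality shows that few directions escape these bounds. Third, an entropy penalty converts this count into sparse multipliers.

The count $n/\varepsilon^2$ is familiar from the sparsification of sums of semidefinite matrices [16]. The idea of varying weights in directions where a second-order term is small is used in later work on that problem [17,18]. The representation of vectors by anticommuting matrices, used for the commutator inequality, is a classical device (see, for example, [19]). No result of [8] is used in the proofs.

## 2 Preliminaries

We refer to [20–22] for the standard material in this section.

Throughout, $M$ is a finite-dimensional Hadamard manifold, that is, a complete simply connected Riemannian manifold of nonpositive sectional curvature. Its distance is $d$, and $P_{y,x}$ is the parallel transport along the geodesic from $x$ to $y$. We write
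$$\mathcal K(u,v)=-\langle R(u,v)v,u\rangle\ge0 .$$
For orthonormal $u,v$, this is the negative of the sectional curvature.

The manifold $M$ is *symmetric* if $R$ is parallel. Its *rank* is then the largest dimension of a totally geodesic Euclidean subspace. A symmetric $M$ is the product of a Euclidean space and irreducible spaces of noncompact type, and the ranks of the factors add up.

Matrices carry the Frobenius inner product and norm. We put $[p]=\{1,\dots,p\}$, and $\Delta_p$ denotes the simplex of probability vectors in $\mathbb R^p$. For real functions $f_1,\dots,f_p$ with common domain $K$ and a nonempty set $I\subseteq[p]$, let
$$\operatorname{val}_f(I)=\inf_{x\in K}\max_{i\in I}f_i(x).$$

**Definition 2.1** A set $K\subseteq M$ is *convex* if it contains the geodesic segment between any two of its points. A function on $K$ is *convex* (resp. *quasi-convex*) if it is so along every such segment.

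**Remark 2.1** A mapping into $\mathbb R^p$ is $\mathbb R^p_+$-quasi-convex in the sense of [8, Definition 2.5] exactly when all its components are quasi-convex.

**Lemma 2.1** [20,22] *The following assertions hold.*

(i) *The function $d$ is convex on $M\times M$, and $d^2$ is smooth. For every $o\in M$, the Hessian of $\frac12d(\cdot,o)^2$ is at least the identity.*

(ii) *If $C$ is nonempty, closed and convex, then $d(\cdot,C)$ is convex, and the nearest point projection onto $C$ is 1-Lipschitz.*

(iii) *If $f:M\to\mathbb R$ is continuous and convex and $\tau>0$, then $f+d(x,\cdot)^2/(2\tau)$ has a unique minimizer, which is a 1-Lipschitz function of $x$.*

**Lemma 2.2** *Let $f_1,\dots,f_p$ be convex on a nonempty convex set $K$, and let $c\in\mathbb R$ satisfy $\operatorname{val}_f([p])\ge c$. Then there is $\lambda\in\Delta_p$ with $\sum_i\lambda_if_i\ge c$ on $K$.*

*Proof* The set $f(K)+\mathbb R^p_+$ is convex and does not meet $(c,\dots,c)-\operatorname{int}\mathbb R^p_+$. A separating functional, after normalization, is the required $\lambda$. □

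For $U,V\in\mathbb R^{N\times n}$ we define
$$q(U,V)=\tfrac12\|UV^T-VU^T\|^2 .$$
This is a nonnegative quadratic form in each argument, and $q(U,V)\le2\|U\|^2\|V\|^2$. The following condition contains all that we need from the curvature.

**Definition 2.2** Let $n\ge1$ be an integer and $\kappa>0$. We say that $M$ is of *type* $(n,\kappa)$ if, for every $x\in M$, there are an integer $N$ and a linear isometric embedding $\iota_x:T_xM\to\mathbb R^{N\times n}$ such that
$$\mathcal K(P_{y,x}u,P_{y,x}v)\ge\kappa\,q(\iota_xu,\iota_xv),\qquad\forall y\in M,\ u,v\in T_xM.\tag{1}$$
We then fix such embeddings and write $q_x(u,v)=q(\iota_xu,\iota_xv)$.

There is no restriction on $N$. The condition persists when $n$ is increased or $\kappa$ is decreased.

**Proposition 2.1**

(i) *A Hadamard manifold of dimension $n$ is of type $(n,\kappa)$ for every $\kappa>0$.*

(ii) *If all sectional curvatures are at most $-\kappa$, then $M$ is of type $(1,\kappa)$.*

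(iii) *A product of manifolds of types $(n_1,\kappa)$ and $(n_2,\kappa)$ is of type $(n_1+n_2,\kappa)$.*

(iv) *The manifold $\mathcal P_n$, with the metric $\langle U,V\rangle_P=\operatorname{tr}(P^{-1}UP^{-1}V)$, is of type $(n,\frac12)$.*

(v) *Let $M$ be symmetric of rank $r$, and let each nonflat irreducible factor have a tangent plane of curvature at most $-\kappa$. Then $M$ is of type $(31r,\kappa/4)$.*

*Proof* For (i), write tangent vectors as rows, so that $q=0$. For (ii), write them as columns, so that $q(u,v)=\|u\|^2\|v\|^2-\langle u,v\rangle^2$. For (iii), use block diagonal matrices.

On a symmetric manifold, it is enough to check (1) for $y=x$ at one point. At the identity of $\mathcal P_n$ we have $\mathcal K(U,V)=\frac14\|[U,V]\|^2=\frac12q(U,V)$. This proves (iv).

By (i) and (iii), it remains to prove (v) for an irreducible space of noncompact type. We use the classification [21, Chap. X]. Every exceptional space has dimension at most $31r$, so (i) applies to it.

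For a classical space, regard the standard representation of its group as a real representation. Tangent vectors are then real symmetric matrices, and for some $s>0$,
$$\langle u,v\rangle=s\operatorname{tr}(uv),\qquad\mathcal K(u,v)=s\|[u,v]\|^2 .$$
Diagonalizing $u$ gives $\|[u,v]\|^2\le2\operatorname{tr}(u^2)\operatorname{tr}(v^2)$. Hence $\kappa\le2/s$.

Consider first the groups $SL(\ell,\mathbb F)$ with $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, and the groups $Sp(2\ell,\mathbb R)$, $Sp(2\ell,\mathbb C)$, $SO(\ell,\mathbb C)$, $SO^*(2\ell)$. The matrices have size at most $4\ell\le12r$. With $\iota u=\sqrt s\,u$ we get $\mathcal K=(2/s)q\ge\kappa q$.

The remaining groups are $SO(r,b)$, $SU(r,b)$ and $Sp(r,b)$ with $b\ge r$. Here
$$u=\begin{pmatrix}0&U\\U^T&0\end{pmatrix},$$
where the real matrix $U$ has at most $4r$ columns. One diagonal block of $[u,v]$ is $UV^T-VU^T$. With $\iota u=\sqrt{2s}\,U$ we get $\mathcal K\ge q/(2s)\ge\kappa q/4$. □

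## 3 An approximate Helly theorem

A finite family $C_1,\dots,C_p$ of closed convex subsets of $M$ is called *$k$-intersecting* if every subfamily with at most $k$ members has a common point. We study the quantity
$$\delta_k(M)=\sup\ \inf_{x\in M}\ \max_{i\in[p]}d(x,C_i),$$
where the supremum is taken over all $p$ and all $k$-intersecting families. Two cases are immediate.

(I) If $k>\dim M$, then $\delta_k(M)=0$ by Helly's theorem [10,11].

(II) If $M$ contains a totally geodesic $\mathbb R^r$ and $k\le r$, then $\delta_k(M)=\infty$. To see this, take the facets of a large regular $r$-simplex and use the projection onto $\mathbb R^r$.

The first lemma passes from sets to criteria.

**Lemma 3.1** *Suppose that $\delta_k(M)<\infty$.*

(i) *For every $k$-intersecting family, some point lies within $\delta_k(M)$ of all its members.*

(ii) *Let $f_1,\dots,f_p$ be quasi-convex and $L$-Lipschitz on a nonempty closed convex set $K$. Then there is $I\subseteq[p]$ with $|I|\le k$ and*
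$$\operatorname{val}_f(I)\ge\operatorname{val}_f([p])-L\delta_k(M).$$

*Proof* (i) Intersect all members with a closed ball so large that the family stays $k$-intersecting. For the new family, the infimum over $x$ is attained.

(ii) Take a real number $c>\max_{|I|\le k}\operatorname{val}_f(I)$. The sets $C_i=\{y\in K:f_i(y)\le c\}$ are $k$-intersecting. Choose $x$ as in (i). By Lemma 2.1(ii), we may replace $x$ by its projection onto $K$. Then $f_i(x)\le c+L\delta_k(M)$ for all $i$. Letting $c$ decrease proves (ii). □

Next comes the commutator inequality. Its constant does not depend on $N$ or $m$.

**Lemma 3.2** *For all $U_1,\dots,U_m,V_1,\dots,V_m\in\mathbb R^{N\times n}$,*
$$\sum_{i,j=1}^m\Big(\langle U_i,V_j\rangle^2+q(U_i,V_j)\Big)\ \ge\ \frac1n\Big(\sum_{i=1}^m\langle U_i,V_i\rangle\Big)^2.\tag{2}$$

*Proof* Choose Hermitian matrices $\Gamma_1,\dots,\Gamma_N$, of some size $D$, which anticommute pairwise and have square $\mathrm{Id}$. Tensor products of Pauli matrices provide such a system. By cyclicity of the trace, a product of two or four distinct $\Gamma_a$ has trace zero. Thus $\mathrm{Id}$ and the matrices $\Gamma_a\Gamma_b$ with $a<b$ are mutually orthogonal, each with squared norm $D$.

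For $U\in\mathbb R^{N\times n}$, let $\widehat U$ be the $D\times nD$ matrix whose $l$-th block is $\sum_aU_{al}\Gamma_a$. With $Y=UV^T$ we have
$$\widehat U\widehat V^*=\sum_{a,b}Y_{ab}\Gamma_a\Gamma_b=(\operatorname{tr}Y)\,\mathrm{Id}+\sum_{a<b}(Y_{ab}-Y_{ba})\Gamma_a\Gamma_b .$$
Consequently,
$$\operatorname{tr}(\widehat U\widehat V^*)=D\langle U,V\rangle,\qquad\|\widehat U\widehat V^*\|^2=D\big(\langle U,V\rangle^2+q(U,V)\big).$$

The block matrix $W=(\widehat U_i\widehat V_j^*)_{i,j}$ factors through $\mathbb C^{nD}$, so it has at most $nD$ nonzero singular values. Their sum is at least $|\operatorname{tr}W|$. By the Cauchy–Schwarz inequality, $|\operatorname{tr}W|^2\le nD\|W\|^2$, which is (2). □

**Lemma 3.3** *Let $T$ be a subspace of $\mathbb R^{N\times n}$ and $U_1,\dots,U_m\in T$. Let $Q$ be a positive definite self-adjoint operator on $T$ such that*
$$\langle QV,V\rangle\ge\sum_iq(U_i,V),\qquad\forall V\in T.$$
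*Then, for every $t>0$, the matrix $G=(\langle U_i,Q^{-1}U_j\rangle)_{i,j}$ has at most $n(1+1/t)$ eigenvalues in $[t,\infty)$, counted with multiplicity.*

*Proof* Define $B:\mathbb R^m\to T$ by $Be_i=U_i$, so that $G=B^*Q^{-1}B$. Put
$$V_j=(Q+BB^*)^{-1}U_j,\qquad\omega=\sum_j\langle U_j,V_j\rangle.$$
The hypothesis and Lemma 3.2 give
$$\omega=\sum_j\langle(Q+BB^*)V_j,V_j\rangle\ge\sum_{i,j}\big(q(U_i,V_j)+\langle U_i,V_j\rangle^2\big)\ge\frac{\omega^2}{n}.$$
Hence $\omega\le n$.

The identity $(Q+BB^*)Q^{-1}B=B(\mathrm{Id}+G)$ shows that $\omega=\operatorname{tr}\big(G(\mathrm{Id}+G)^{-1}\big)$. The matrix $G$ is positive semidefinite, and each eigenvalue in $[t,\infty)$ contributes at least $t/(1+t)$ to this trace. □

From here to the end of the proof of Theorem 3.1, $M$ is of type $(n,\kappa)$.

**Definition 3.1** Let $\sigma>0$. A differentiable convex function $g:M\to\mathbb R$ is called *$\sigma$-curved* if, at every $x\in M$ and with $a=\operatorname{grad}g(x)$,
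$$g(\exp_xv)\ge g(x)+\langle a,v\rangle+\frac\sigma2\,q_x(a,v)-o(\|v\|^2)\qquad(v\to0).\tag{3}$$

**Lemma 3.4** *Let $f:M\to[0,\infty)$ be convex and 1-Lipschitz, let $\tau>0$, and put*
$$g(x)=\min_{y\in M}\Big\{f(y)+\frac{d(x,y)^2}{2\tau}\Big\}.$$
*Then $g\ge0$, $f-\tau/2\le g\le f$, and $g$ is $\sigma$-curved with*
$$\sigma=\frac{\kappa\tau}{1+\tau\sqrt{2\kappa}} .$$

*Proof* The bounds on $g$ follow from $f(y)\ge f(x)-d(x,y)$ and from the choice $y=x$. The function $g$ is convex because the minimized expression is jointly convex.

Fix $x$ and let $y$ be its minimizer. Let $\gamma:[0,\tau]\to M$ be the geodesic from $y$ to $x$, and put $a_0=\gamma'(0)$ and $a=\gamma'(\tau)$. Minimality of $y$ and convexity of $f$ give
$$f(\exp_yw)\ge f(y)+\langle a_0,w\rangle,\qquad\forall w\in T_yM.\tag{4}$$
In particular, $\|a\|=\|a_0\|\le1$.

For $v\in T_xM$, write the minimizer belonging to $\exp_xv$ as $\exp_yw$. By Lemma 2.1(iii), $\|w\|\le\|v\|$. Let $Z$ be the Jacobi field along $\gamma$ with $Z(0)=w$ and $Z(\tau)=v$. Since $d^2$ is smooth, the first and second variation formulas for the energy give
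$$\frac{d(\exp_yw,\exp_xv)^2}{2\tau}=\frac{d(y,x)^2}{2\tau}-\langle a_0,w\rangle+\langle a,v\rangle+\frac12\mathcal I+O(\|v\|^3),$$
where
$$\mathcal I=\int_0^\tau\big(\|Z'\|^2+\mathcal K(\gamma',Z)\big)\,dt .$$
Adding (4), we obtain
$$g(\exp_xv)\ge g(x)+\langle a,v\rangle+\tfrac12\mathcal I-O(\|v\|^3).\tag{5}$$
The smooth function $f(y)+d(\cdot,y)^2/(2\tau)$ touches $g$ from above at $x$ and has gradient $a$ there. Since $\mathcal I\ge0$, it follows that $g$ is differentiable at $x$ with gradient $a$.

Put $z(t)=P_{x,\gamma(t)}Z(t)$. By (1),
$$\mathcal I\ge\int_0^\tau\big(\|z'\|^2+\kappa q_x(a,z)\big)\,dt .$$
Choose orthonormal coordinates in $T_xM$ in which
$$\kappa q_x(a,z)=\sum_l\mu_l^2z_l^2,\qquad0\le\mu_l\le\sqrt{2\kappa}.$$
The function $c_l(t)=\mu_l\tanh(\mu_lt)$ satisfies $c_l'+c_l^2=\mu_l^2$. Therefore
$$(z_l')^2+\mu_l^2z_l^2=(z_l'-c_lz_l)^2+(c_lz_l^2)' .$$
Integrating, and using $\tanh s\ge s/(1+s)$ for $s\ge0$, we find
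$$\mathcal I\ge\sum_l\mu_l\tanh(\mu_l\tau)\,v_l^2\ge\frac{\tau}{1+\tau\sqrt{2\kappa}}\sum_l\mu_l^2v_l^2=\sigma q_x(a,v).$$
Together with (5), this proves (3). □

For integers $k>n$ we set
$$\Lambda=\Lambda(n,k)=\frac{2n}{k-n}\Big(2+\log\frac{2(k+1)}{k-n}\Big).$$
If $k>2n$, then $k-n\ge(k+1)/2$, and so
$$\Lambda\le\frac{14n}{k}\le7 .\tag{6}$$

**Lemma 3.5** *Let $g_1,\dots,g_p:M\to[0,\infty)$ be $\sigma$-curved, and let $k>n$. Then there is $I\subseteq[p]$ with $|I|\le k$ and*
$$\operatorname{val}_g(I)\ge\operatorname{val}_g([p])-\Lambda/\sigma .$$

*Proof* Fix $o\in M$ and $\eta>0$. For $\lambda\in\Delta_p$, let
$$\Phi_\lambda=\sum_i\lambda_ig_i+\frac\eta2d(\cdot,o)^2,\qquad\psi(\lambda)=\min_M\Phi_\lambda .$$
All these minima are attained in one compact ball, so $\psi$ is continuous.

Put $j=(k-n)/2$. Define a concave $C^1$ function on $(0,\infty)$ by
$$h(t)=t\log\frac{e}{jt}\quad(t\le1/j),\qquad h(t)=\frac1j\quad(t\ge1/j),$$
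and let $h(0)=0$. Finally, set
$$H(\lambda)=\sum_ih(\lambda_i)\ge0,\qquad\varphi(b)=\max_{\Delta_p}\,(\psi-bH)\quad(b\ge0).$$
We shall prove two claims.

(I) For $b>0$, every maximizer of $\psi-bH$ has at most $m(b)=j+n+1+n/(\sigma b)$ nonzero entries.

(II) For $\beta>0$, one has $\varphi(\beta)\ge\varphi(0)-\beta\big(2+\log(m(\beta)/j)\big)$.

To prove (I), let $\lambda$ be a maximizer and put $J=\{i:0<\lambda_i<1/j\}$. At most $j$ entries of $\lambda$ are $\ge1/j$, so it is enough to show that $|J|\le n+1+n/(\sigma b)$. We may assume that $J\ne\emptyset$.

Let $x$ minimize $\Phi_\lambda$, and put $a_i=\operatorname{grad}g_i(x)$. Define a positive definite self-adjoint operator $Q$ on $T_xM$ by
$$\langle Qv,v\rangle=\sum_{i=1}^p\lambda_iq_x(a_i,v)+\frac\eta\sigma\|v\|^2 .$$
For $i,l\in J$, let $u_i=\sqrt{\lambda_i}\,a_i$ and $G_{il}=\langle u_i,Q^{-1}u_l\rangle$. Through the embedding $\iota_x$, these data satisfy the hypothesis of Lemma 3.3.

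Take $\xi\in\mathbb R^J$ with $\sum_{i\in J}\sqrt{\lambda_i}\,\xi_i=0$, and put $u=\sum_{i\in J}\xi_iu_i$. Let $\lambda^s$ be obtained from $\lambda$ by adding $s\sqrt{\lambda_i}\,\xi_i$ to the $i$-th entry for each $i\in J$. Then $\lambda^s\in\Delta_p$ for small $|s|$.

Fix $\theta\in(0,1)$. Multiply the inequalities (3) for the $g_i$ by $\lambda_i^s$ and add them. Use Lemma 2.1(i) for the term $\frac\eta2d(\cdot,o)^2$, and recall that $\operatorname{grad}\Phi_\lambda(x)=0$. Since $Q$ is positive definite, there is $\rho>0$ such that
$$\Phi_{\lambda^s}(\exp_xv)-\Phi_{\lambda^s}(x)\ge s\langle u,v\rangle+\frac{\theta\sigma}2\langle Qv,v\rangle\qquad(|s|\le\rho,\ \|v\|\le\rho).$$
For small $|s|$, the right side is positive on the sphere $\|v\|=\rho$. By convexity, the minimum of $\Phi_{\lambda^s}$ is then attained inside this sphere. Minimizing the right side over $v$ gives
$$\psi(\lambda^s)\ge\Phi_{\lambda^s}(x)-\frac{s^2}{2\theta\sigma}\,\xi^TG\xi .$$

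Now $\Phi_{\lambda^s}(x)+\Phi_{\lambda^{-s}}(x)=2\psi(\lambda)$. Using the maximality of $\lambda$ and the formula $h''(t)=-1/t$ on $(0,1/j)$, we obtain
$$\begin{aligned}-\frac{s^2}{\theta\sigma}\,\xi^TG\xi&\le\psi(\lambda^s)+\psi(\lambda^{-s})-2\psi(\lambda)\\&\le b\big(H(\lambda^s)+H(\lambda^{-s})-2H(\lambda)\big)=-bs^2\|\xi\|^2+o(s^2).\end{aligned}$$
Let $s\to0$ and then $\theta\to1$. It follows that $\xi^TG\xi\ge\sigma b\|\xi\|^2$ on a hyperplane of $\mathbb R^J$. So $G$ has at least $|J|-1$ eigenvalues in $[\sigma b,\infty)$. Lemma 3.3 gives $|J|-1\le n+n/(\sigma b)$, and (I) holds.

To prove (II), suppose that $\lambda\in\Delta_p$ has at most $m$ nonzero entries, where $m\ge j$ is real. The tangent line of $h$ at $1/m$ gives
$$h(t)\le t\log(m/j)+1/m .$$
Summing over the nonzero entries, we get $H(\lambda)\le1+\log(m/j)$.

The function $\varphi$ is convex and Lipschitz. Wherever it is differentiable, $\varphi'(b)=-H(\lambda)$ for every maximizer $\lambda$ of $\psi-bH$. For $0<b\le\beta$ we have $m(b)\le m(\beta)\beta/b$. Hence (I) yields
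$$\varphi(0)-\varphi(\beta)\le\int_0^\beta\Big(1+\log\frac{m(\beta)}j+\log\frac\beta b\Big)\,db=\beta\Big(2+\log\frac{m(\beta)}j\Big),$$
and (II) holds.

Now take $\beta>n/(\sigma j)$, so that $m(\beta)<k+1$. Let $\lambda$ maximize $\psi-\beta H$, and let $I$ be its support. By (I), $|I|\le k$. Lemma 2.2 gives $\varphi(0)\ge\operatorname{val}_g([p])$. Thus, by (II), every $y\in M$ satisfies
$$\max_{i\in I}g_i(y)+\frac\eta2d(y,o)^2\ge\psi(\lambda)\ge\varphi(\beta)\ge\operatorname{val}_g([p])-\beta\Big(2+\log\frac{k+1}j\Big).$$
There are only finitely many sets $I$. Letting $\eta\to0$ and $\beta\to n/(\sigma j)$ along a sequence on which $I$ is constant finishes the proof. □

**Theorem 3.1** *Let $M$ be a Hadamard manifold of type $(n,\kappa)$. Then, for every integer $k>n$,*
$$\delta_k(M)\le\sqrt{2/\kappa}\,\big(\sqrt\Lambda+\Lambda\big).\tag{7}$$
*In particular, for $k>2n$,*
$$\delta_k(M)\le20\sqrt{\frac{n}{\kappa k}}\,.\tag{8}$$

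*Proof* Let $C_1,\dots,C_p$ be $k$-intersecting, and put $f_i=d(\cdot,C_i)$. Let $g_i$ be the function obtained from $f_i$ in Lemma 3.4, and choose $I$ by Lemma 3.5. Since $|I|\le k$,
$$\operatorname{val}_g(I)\le\operatorname{val}_f(I)=0 .$$
Therefore
$$\operatorname{val}_f([p])\le\frac\tau2+\frac\Lambda\sigma=\frac\tau2+\frac{\Lambda}{\kappa\tau}+\sqrt{2/\kappa}\,\Lambda .$$
The choice $\tau=\sqrt{2\Lambda/\kappa}$ gives (7). Inequality (8) follows from (6), because $\sqrt{28}\,(1+\sqrt7)<20$. □

Proposition 2.1 now gives the following bounds.

**Corollary 3.1**

(i) *Let $M$ be a symmetric Hadamard manifold of rank $r$, each nonflat irreducible factor of which has a tangent plane of curvature at most $-\kappa$. Then $\delta_k(M)\le223\sqrt{r/(\kappa k)}$ for $k>62r$.*

(ii) *One has $\delta_k(\mathcal P_n)\le29\sqrt{n/k}$ for $k>2n$.*

(iii) *Let $M$ be a product of $r$ factors, each of which is a line or a Hadamard manifold of curvature at most $-\kappa$. Then $\delta_k(M)\le20\sqrt{r/(\kappa k)}$ for $k>2r$.*

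**Remark 3.1** (i) Taking $n=\dim M$ and letting $\kappa\to\infty$ in (7), we recover Helly's theorem for closed convex sets on Hadamard manifolds. For a single real hyperbolic space, the order $k^{-1/2}$ can also be obtained by the method of [4] in the Klein model.

(ii) The theorem cannot be obtained by linearizing the criteria at one point. Let $u_0,\dots,u_{\dim M}$ be the vertices of a regular simplex centered at $0\in T_xM$, and put $f_i(y)=\langle u_i,\exp_x^{-1}y\rangle$. The whole family has value $0$, while every proper subfamily has value $-\infty$.

The first example shows that (8) and parts (i) and (iii) of Corollary 3.1 are optimal up to the constants.

**Example 3.1** Given $r,k\ge1$, put $N=16k$ and $\theta=(2k)^{-1/2}$. Realize hyperbolic space of curvature $-1$ as
$$\mathbf H^N=\{(z_0,\dots,z_N):z_0=(1+z_1^2+\dots+z_N^2)^{1/2}\},$$
and consider the half-spaces $C_i=\{z:z_i\ge\theta z_0\}$ for $i\in[N]$. The Klein coordinates $z_i/z_0$ range over the open unit ball, and $k\theta^2<1$. So the family is $k$-intersecting.

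Fix $z\in\mathbf H^N$. Fewer than $4/\theta^2=N/2$ indices satisfy $z_i>\theta z_0/2$. For every other index,
$$\sinh d(z,C_i)=\frac{\theta z_0-z_i}{\sqrt{1-\theta^2}}\ge\frac\theta2,$$
and hence $d(z,C_i)\ge2\theta/5$.

Now let $M=(\mathbf H^N)^r$. This manifold is symmetric of rank $r$ and of type $(r,1)$. The sets $D_i=C_i\times\dots\times C_i$ are $k$-intersecting, and every $x\in M$ satisfies
$$\max_id(x,D_i)^2\ge\frac1N\sum_id(x,D_i)^2\ge\frac r2\Big(\frac{2\theta}5\Big)^2=\frac{r}{25k}.$$
After rescaling the factors to curvature $-\kappa$, we obtain
$$\delta_k(M)\ge\frac15\sqrt{\frac r{\kappa k}}\,.$$

The second example gives a lower bound on $\mathcal P_n$ itself.

**Example 3.2** Let $n\le k\le n^2/16$. Identify $\mathcal P_n$ with the positive definite operators on the hyperplane $E\subset\mathbb R^{n+1}$ orthogonal to $(1,\dots,1)$. For $a<b$, put
$$u_{ab}=\frac{e_a-e_b}{\sqrt2},\qquad f_{ab}(P)=\log\langle Pu_{ab},u_{ab}\rangle-\frac1n\log\det P .$$
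Along a geodesic, $f_{ab}$ is the logarithm of a sum of exponentials minus an affine function, so it is convex. Its gradient has norm $\sqrt{1-1/n}$. The mean of $\langle Pu_{ab},u_{ab}\rangle$ over all pairs is $\operatorname{tr}P/n\ge(\det P)^{1/n}$. Thus the whole family has value at least $0$.

Regard a subfamily $I$ with $|I|\le k$ as a graph on $n+1$ vertices. Call a vertex heavy if its degree exceeds $32k/n$. There are at most $n/16$ heavy vertices. Let $W$ be the block diagonal matrix which equals $-2\,\mathrm{Id}$ on the heavy vertices and the adjacency matrix of the induced graph on the others. Let $W_E$ be its compression to $E$. Then $\langle W_Eu_{ab},u_{ab}\rangle\le-1$ for all $ab\in I$, and
$$\|W_E\|_{\rm op}\le\frac{32k}n,\qquad\|W_E\|^2\le3k,\qquad\operatorname{tr}W_E\ge-\frac n8-\frac{2k}{n+1}\ge-\frac n4 .$$

Put $\theta=n/(64k)$ and $P=\mathrm{Id}+\theta W_E$. Since $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$, we have $\frac1n\log\det P\ge-\theta/2$. Hence $f_{ab}(P)\le-\theta/2$ for all $ab\in I$. By Lemma 3.1(ii),
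$$\delta_k(\mathcal P_n)\ge\frac{n}{128k}.$$

## 4 Applications

We apply the results of Sect. 3 to vector quasi-equilibrium problems, to vector optimization problems, and to two location problems. Throughout this section, $M$ is of type $(n,\kappa)$. By Proposition 2.1, one may take for $n$ a fixed multiple of the rank when $M$ is symmetric.

### 4.1 Generalized vector quasi-equilibrium problems

Let $K\subseteq M$ and $C\subseteq TM$ be nonempty. Let $A:K\to2^C$ be a set-valued vector field, and let $S:K\to2^K$ and $F=(F_1,\dots,F_p):K\times C\times K\to\mathbb R^p$ be mappings.

For $\alpha\ge0$ and a nonempty set $I\subseteq[p]$, let $\operatorname{Sol}_\alpha(I)$ be the set of pairs $(x,z)$ such that $x\in S(x)$, $z\in A(x)$ and
$$\big(F_i(x,z,y)+\alpha\big)_{i\in I}\notin-\operatorname{int}\mathbb R^I_+,\qquad\forall y\in S(x).$$
These pairs are the $\alpha$-solutions of the subproblem with criteria $I$. The solution set of the problem (GVQEP) of [8] is $\operatorname{Sol}_0([p])$.

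**Theorem 4.1** *Let $M$ be a Hadamard manifold of type $(n,\kappa)$, and let $\varepsilon>0$. Assume that*

(i) *$S(x)$ is nonempty, closed and convex for every $x\in K$;*

(ii) *for all $x\in K$ and $z\in A(x)$, the mapping $F(x,z,\cdot)$ is $\mathbb R^p_+$-quasi-convex on $S(x)$, and its components are $L$-Lipschitz there;*

(iii) *$k$ is an integer with $k>2n$ and $k\ge400nL^2/(\kappa\varepsilon^2)$.*

*Then, for every $\alpha\ge0$,*
$$\operatorname{Sol}_\alpha([p])\ \subseteq\ \bigcup_{|I|\le k}\operatorname{Sol}_{\alpha+\varepsilon}(I)\ \subseteq\ \operatorname{Sol}_{\alpha+\varepsilon}([p]).$$

*Proof* Let $x\in S(x)$ and $z\in A(x)$, and put $f_i=F_i(x,z,\cdot)$ on $S(x)$. Then $(x,z)\in\operatorname{Sol}_\alpha(I)$ exactly when $\operatorname{val}_f(I)\ge-\alpha$.

By (8) and (iii), $L\delta_k(M)\le\varepsilon$. So Lemma 3.1(ii) gives the first inclusion. The second follows from $\operatorname{val}_f(I)\le\operatorname{val}_f([p])$. □

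**Remark 4.1** The set $I$ depends on the solution. Its size does not depend on $p$, and the sets $S(x)$ may be unbounded.

### 4.2 Vector optimization problems

Let $f:K\to\mathbb R^p$. A point $x^*\in K$ is *weakly efficient* if $f(y)-f(x^*)\notin-\operatorname{int}\mathbb R^p_+$ for all $y\in K$. For convex criteria, such a point almost minimizes a weighted sum with few terms.

**Theorem 4.2** *Let $M$ be a Hadamard manifold of type $(n,\kappa)$, and let $f_1,\dots,f_p$ be convex and $L$-Lipschitz on a closed convex set $K\subseteq M$. Let $\varepsilon$ and $k$ be as in Theorem 4.1. If $x^*$ is weakly efficient, then there is $\lambda\in\Delta_p$ with at most $k$ nonzero entries such that*
$$\sum_i\lambda_if_i(x^*)\le\inf_{y\in K}\sum_i\lambda_if_i(y)+\varepsilon .$$

*Proof* The family of functions $f_i-f_i(x^*)$ has value $0$. By Lemma 3.1(ii) and (8), some subfamily with at most $k$ members has value at least $-\varepsilon$. Apply Lemma 2.2 to this subfamily. □

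**Remark 4.2** The order $nL^2/(\kappa\varepsilon^2)$ cannot be improved. Intersect the sets $D_i$ of Example 3.1 with a large closed ball, as in Lemma 3.1(i). Let $x^*$ minimize the largest of the distances to the resulting sets, and keep as criteria only the distances that are largest at $x^*$. By convexity, $x^*$ is weakly efficient for these criteria. Every convex combination of at most $k$ of them has infimum $0$, while its value at $x^*$ is at least $\frac15\sqrt{r/(\kappa k)}$.

### 4.3 Enclosing balls and central points

For a finite nonempty set $X\subset M$, let $\operatorname{rad}X$ be the radius of the smallest ball containing $X$. Small subsets that determine this radius up to a relative error are known in Euclidean space [23] and on Riemannian manifolds [24]. Additive errors were obtained for hyperbolic spaces of fixed dimension in [25]. For this problem the smoothing error of Lemma 3.4 can be avoided, and the rate improves.

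**Theorem 4.3** *Let $M$ be a Hadamard manifold of type $(n,\kappa)$, and let $k>2n$. Every finite nonempty set $X\subset M$ has a subset $Y$ with $|Y|\le k$ and*
$$\operatorname{rad}Y\ge\operatorname{rad}X-\frac{20\,n}{\sqrt\kappa\,k}.$$

*Proof* Fix $x_0\in X$ and $x\ne x_0$. Let $\gamma:[0,\ell]\to M$ be the unit speed geodesic from $x_0$ to $x$, and put $a=\gamma'(\ell)$. For $v\in T_xM$,
$$\operatorname{Hess}d(\cdot,x_0)(v,v)=\int_0^\ell\big(\|Z'\|^2+\mathcal K(\gamma',Z)\big)\,dt,$$
where $Z$ is the Jacobi field with $Z(0)=0$ and $Z(\ell)=v-\langle a,v\rangle a$.

Use the coordinates from the proof of Lemma 3.4, together with the inequalities
$$(z_l')^2+\mu_l^2z_l^2\ge(\mu_lz_l^2)',\qquad\mu_l\ge\mu_l^2/\sqrt{2\kappa}.$$
Since $q_x(a,v)$ is unchanged when a multiple of $a$ is added to $v$, we get
$$\operatorname{Hess}d(\cdot,x_0)(v,v)\ge\sigma q_x(a,v),\qquad\sigma=\sqrt{\kappa/2}.$$

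For $\zeta>0$, the function $g=(d(\cdot,x_0)^2+\zeta^2)^{1/2}$ is smooth and convex. At $x$ its gradient is $ca$ with $0<c<1$, and
$$\operatorname{Hess}g(v,v)\ge c\sigma q_x(a,v)\ge\sigma q_x(ca,v).$$
At $x_0$ its gradient vanishes. So $g$ is $\sigma$-curved.

Apply Lemma 3.5 to these functions, one for each $x_0\in X$, and let $\zeta\to0$ along a sequence on which the selected subset is constant. By (6), $\Lambda/\sigma\le20n/(\sqrt\kappa\,k)$. □

Helly's theorem gives central points of depth $1/(\dim M+1)$ on Hadamard manifolds (see [26]). When a fixed error in the position is allowed, the next result raises the depth on $\mathcal P_n$ from order $n^{-2}$ to order $n^{-1}$.

**Theorem 4.4** *Let $M$ be a Hadamard manifold of type $(n,\kappa)$, let $\nu$ be a Borel probability measure on $M$, and let $k>2n$. Then some point lies within $20\sqrt{n/(\kappa k)}$ of every closed convex set $C$ with $\nu(C)>1-1/k$.*

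*Proof* Any $k$ such sets have a common point. By Theorem 3.1 and Lemma 3.1(i), their closed neighborhoods of the stated radius have the finite intersection property. A sufficiently large closed ball is one of the sets, and its neighborhood is compact. Hence all the neighborhoods have a common point. □
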